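# Optimal Data-dependent Sample Complexity of Deep Neural Networks via Jacobian Column Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Ma (2019) bound the test error of a smooth deep network through its hidden layer norms and the operator norms of its interlayer Jacobians on the training data. We show that operator norms are unnecessary. It suffices to control the columns of the Jacobians, that is, the response of later layers to a change in one neuron. Our bound also removes their $(1,1)$ norm of the weights, decays as $1/n$, and lowers the dependence on the depth $r$. With all other per-layer quantities fixed, the sample complexity falls from $r^9$ to $r^4$. We prove a lower bound that matches ours, up to logarithmic factors, simultaneously in the sample size, depth, margin, smoothness, and weight, hidden layer and Jacobian norms. The upper bound holds for arbitrary computational graphs, an extension that Wei and Ma proposed as future work.

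## 1 Introduction

Classical norm-based bounds for deep networks contain a product of weight norms, which typically grows exponentially in depth. Wei and Ma (2019) replaced this product by quantities measured on the training set. Consider $F(x)=W^{(r)}\phi(\cdots\phi(W^{(1)}x)\cdots)$ with a smooth entrywise activation $\phi$. Suppose that on $n$ training examples the margin is at least $\gamma>0$, the inputs and hidden layers have norm at most $t$, and the interlayer Jacobians have operator norm at most $\sigma$. In simplified form, and omitting the confidence term, their bound on the test error is

$$\tilde O\left(\frac{(\sigma/\gamma+r^3\sigma^2)\,t\,\big(1+\sum_i\|W^{(i)\top}\|_{2,1}^{2/3}\big)^{3/2}+r^2\sigma\big(1+\sum_i\|W^{(i)}\|_{1,1}^{2/3}\big)^{3/2}}{\sqrt n}\right).\tag{1}$$

Their later all-layer margin bound (Wei and Ma, 2020) gives faster rates and averages over examples. It keeps the operator norms and the dependence on depth, and it uses weight norms at least as large as the $(2,1)$ norm.

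We determine the optimal bound of this kind, and prove it under a weaker hypothesis. Let $\tau\ge1$ bound the Euclidean norm of every *column* of every interlayer Jacobian on the training set. Fix reference matrices $A^{(i)}$ and put $a=\sum_i\|(W^{(i)}-A^{(i)})^\top\|_{2,1}$.

**Theorem 1.1** (Simplified version of Corollary 6.4). *Suppose $\phi'$ is $\beta$-Lipschitz. With probability $1-\delta$ over the training set, every network with positive training margin satisfies*

$$L_{0\text{-}1}(F)\le\tilde O\left(\frac{a^2\tau^2\,(1+t/\gamma+r\beta\tau t)^2+r+\log(1/\delta)}{n}\right).$$

At width $d$, the column norm is at most the operator norm and can be smaller by a factor $\sqrt d$. For a scalar output, it is the $\ell_\infty$ norm of the gradient, while the operator norm is its $\ell_2$ norm. Theorem 1.1 uses no operator norm of any matrix and no Jacobian with respect to the input.

Our contributions are as follows.

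1. We prove a data-dependent bound for arbitrary computational graphs. The fixed nodes need to be smooth only near the training points (Theorem 6.3).
2. For feedforward networks, we replace operator norms by column norms, remove the $(1,1)$ norm, reduce $r^3$ to $r$, and replace the $\ell_{2/3}$ combination of layers by a plain sum. The layerwise version (Theorem 7.1) is, up to logarithms, at most the *square* of the main bound of Wei and Ma (2019). It also implies the smooth-network bound of Wei and Ma (2020).
3. We show that Theorem 1.1 is optimal up to logarithms, even when the Jacobians are bounded in operator norm (Theorem 8.1). We also show that it fails if columns are measured in $\ell_p$ for any $p>2$ (Theorem 8.2).

## 2 Related Work

Bartlett et al. (2017) used Maurey sampling to bound the complexity of a network by its $(2,1)$ distance to reference matrices. Neyshabur et al. (2018) gave a PAC-Bayesian counterpart. Both bounds contain a product of operator norms. Arora et al. (2018) avoid this product through noise stability, but their guarantee concerns a compressed network.

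The closest results are those of Wei and Ma (2019, 2020) and Nagarajan and Kolter (2019). From Wei and Ma (2019) we take the computational graph viewpoint, the idea of building data-dependent conditions into the loss, and the telescoping of Jacobian differences. Nagarajan and Kolter derandomize a PAC-Bayes bound for relu networks by transferring conditions from training to test data one at a time. They require both row norms and operator norms of the Jacobians. Our argument has the same aim, but transfers all conditions at once. Ledent et al. (2021) adapt loss augmentation to relu convolutional networks, using Jacobian norms induced by $\ell_\infty$ perturbations.

Another line of work replaces the $(2,1)$ norm by the Frobenius norm (Daniely and Granot, 2019; Magen and Shamir, 2023; Shamir, 2026). These results constrain the worst-case operator norms of the weights and are incomparable with ours. Under column norm assumptions, this replacement is impossible (Section 8).

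Averaging random samples to prove margin bounds goes back to Schapire et al. (1998). Biggs and Guedj (2022) sample neurons with Gaussian noise to analyze networks with one hidden layer. Our concentration lemma uses the method of Pinelis (1994). Scale-invariant self-normalized inequalities are studied by Chen et al. (2026).

## 3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the standard basis vectors. The column norm of a matrix is $\|M\|_{1\to2}=\max_i\|Me_i\|$, so that

$$\|M\xi\|\le\|M\|_{1\to2}\|\xi\|_1 .$$

The norm $\|M^\top\|_{2,1}$ is the sum of the Euclidean norms of the rows of $M$. It is at most $\|M\|_{1,1}=\sum_{ij}|M_{ij}|$.

The training set consists of $n$ independent draws from $P$, and $P_n$ is its empirical distribution. The margin at $(x,y)$ is $F(x)_y-\max_{y'\ne y}F(x)_{y'}$. The test error $L_{0\text{-}1}(F)$ is the probability under $P$ that the margin is not positive. The notation $\tilde O$ hides logarithmic factors in the sample size, width and depth, and in the other displayed quantities and their inverses. Theorem 6.3 gives these factors explicitly.

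## 4 Overview of Main Results and Proof Techniques

We compare $F$ with a random network $\hat F$ obtained by sampling rows of each $W^{(i)}-A^{(i)}$ and adding Gaussian noise. We then apply a PAC-Bayes bound to an augmented loss of $\hat F$. Three observations lead to the improvements.

**Only columns matter.** Each sample changes one neuron, so to first order its effect travels along one Jacobian column. The Taylor remainder of an entrywise activation under a perturbation $\xi$ has $\ell_1$ norm at most $\beta\|\xi\|^2/2$. Column norms therefore control the second-order effect too.

**Sampling preserves columns.** A column of a Jacobian is computed by a single forward pass. To preserve all columns, the sampled weights need to act correctly on only polynomially many vectors. Wei and Ma (2019) instead approximate the weights in operator norm, which is the source of their $(1,1)$ term. Moreover, the sampling errors of different layers form a martingale, so their squares add. This gives the plain sum over layers.

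**Stability passes in both directions.** We summarize the hidden layer norms, Jacobians and margin at an example in one number $\Theta$. With high probability, if $\Theta$ is small for either $F$ or $\hat F$, then it is small for both. We pass from $F$ to $\hat F$ on training points and from $\hat F$ to $F$ on test points. The augmented loss is a single threshold on $\Theta$, so we do not pay for $r^2$ separate soft indicators.

Nothing is known in advance about the Jacobians at a test point. We therefore state the sampling guarantee in terms of the actual norms, whatever their size.

## 5 Sampling of Computational Graphs

### 5.1 Formalization of computational graphs

A graph has nodes $1,\dots,q$ in topological order. With $v_0=x$, it computes

$$u_m=\sum_{0\le j<m}S_{mj}v_j\quad(m\le q),\qquad v_m=f_m(u_m)\quad(m<q),\qquad F(x)=u_q .$$

The fixed matrices $S_{mj}$ describe the wiring, including any sums, concatenations and skip connections. The nodes before $q$ are of two kinds:

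- A *trainable* node $l\in\mathcal T$ computes $f_l(u)=W_lu$. We fix a reference matrix $A_l$ and put $a_l=\|(W_l-A_l)^\top\|_{2,1}$.
- A *fixed* node $k\in\mathcal K$ computes an arbitrary Borel map $f_k$.

We assume $\mathcal T\neq\emptyset$ and let $d\ge2$ bound the dimensions of $v_1,\dots,v_{q-1}$.

Let $D_m$ be the derivative of $f_m$ at $u_m$, or zero if it does not exist. For $1\le j<m\le q$, define

$$J_{mj}=S_{mj}+\sum_{j<k<m}S_{mk}D_kJ_{kj},\tag{2}$$

and set $J_{mj}=0$ for $m\le j$. Wherever the nodes are differentiable, $J_{mj}$ is the Jacobian of $u_m$ with respect to $v_j$. Hats denote the same quantities for a second choice of weights $\hat W$.

### 5.2 Approximating a graph by sampled rows

**Definition 5.1.** Let $\eta\in(0,\infty)^{\mathcal T}$. We call $\hat F$ an *$\eta$-perturbation of $F$ at $x$* if

$$\Big\|\sum_{l\in\mathcal T}J_{ml}(\hat W_l-W_l)\xi_l\Big\|^2\le\sum_{l\in\mathcal T}\eta_l^2\,\|J_{ml}\|_{1\to2}^2\,\|\xi_l\|^2\tag{3}$$

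for every $m$ and each of the following sequences: $\xi_l=\hat u_l$, and $\xi_l=\hat J_{lj}e_i$ for any fixed node $j<q$ and coordinate $i$.

Fix $\eta$ and positive integers $N_l$ with $\sum_lN_l\le n$. Put

$$\Lambda=\log(2dq^2n^2),\qquad b_l=\frac{\eta_l\sqrt{N_l}}{40\sqrt\Lambda}.$$

A collection of row indices $U_{ls}$ and vectors $g_{ls}$ defines a network $\hat F$ through

$$\hat W_l=A_l+\frac{b_l}{N_l}\sum_{s=1}^{N_l}e_{U_{ls}}g_{ls}^\top .\tag{4}$$

Under the prior $\Pi$, all these variables are independent, each $U_{ls}$ is uniform, and each $g_{ls}$ is standard Gaussian.

**Theorem 5.2.** *Suppose $a_l\le b_l$ for all $l$. There is a distribution $Q$ on the collections in (4) with*

$$\mathrm{KL}(Q\|\Pi)\le(\log d+\tfrac12)\sum_lN_l$$

*such that, for every $x$, the network $\hat F\sim Q$ is an $\eta$-perturbation of $F$ at $x$ with probability at least $1-1/n$.*

The proof is in Appendix A.

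## 6 Augmentation of Arbitrary Computational Graphs

Call $f$ *$(\beta,\rho)$-smooth at $u$* if it is differentiable on the open ball of radius $\rho\in(0,\infty]$ around $u$, and

$$\|(Df(u')-Df(u''))\xi\|_1\le\beta\,\|u'-u''\|\,\|\xi\|$$

for all $u',u''$ in that ball and all $\xi$. By Cauchy–Schwarz, an entrywise activation with $\beta$-Lipschitz derivative is $(\beta,\infty)$-smooth, and the entrywise product of two vectors is $(1,\infty)$-smooth. The relu is $(0,\min_i|u_i|)$-smooth at any $u$ without zero entries.

**Definition 6.1.** A *certificate* for $F$ at $(x,y)$ consists of finite positive numbers $\tau_{mj},t_l,\gamma$ and pairs $(\beta_k,\rho_k)$ such that:

1. $\|J_{mj}\|_{1\to2}\le\tau_{mj}$ for $1\le j<m\le q$;
2. $\|u_l\|\le t_l$ for $l\in\mathcal T$;
3. $f_k$ is $(\beta_k,\rho_k)$-smooth at $u_k$ for $k\in\mathcal K$;
4. the margin is at least $\gamma$.

With empty sums and maxima equal to zero, put

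$$\epsilon_m=\Big(\sum_{l\in\mathcal T,\,l<m}\eta_l^2\tau_{ml}^2t_l^2\Big)^{1/2},\qquad c_k=\max_{1\le j<k<m\le q}\frac{\tau_{mk}\tau_{kj}}{\tau_{mj}}$$

for all nodes $m$ and $k$. The *score* of the certificate is

$$\max\Big\{\frac{\epsilon_q}{\gamma},\ \max_{l\in\mathcal T}\frac{\epsilon_l}{t_l},\ \max_{k\in\mathcal K}\frac{\epsilon_k}{\rho_k}\Big\}+\Big(\sum_{l\in\mathcal T}\eta_l^2c_l^2\Big)^{1/2}+\sum_{k\in\mathcal K}\beta_kc_k\epsilon_k .\tag{5}$$

Let $\Theta_\eta(F,x,y)$ be the infimum of the scores, or $\infty$ if there is no certificate.

Here $\epsilon_m$ is the first-order noise level at node $m$, and $c_k$ measures cancellation in the Jacobians across node $k$. The function $\Theta_\eta$ is nondecreasing and homogeneous of degree one in $\eta$. It is infinite on misclassified examples. The infimum can be restricted to rational certificates, so it is measurable.

**Theorem 6.2** (Transfer of certificates). *Let $\hat F$ be an $\eta$-perturbation of $F$ at $x$. If either of $\Theta_\eta(F,x,y)$ and $\Theta_\eta(\hat F,x,y)$ is less than $1/32$, then the other is at most $8$ times as large.*

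Together, Theorems 5.2 and 6.2 give our main result.

**Theorem 6.3.** *There is a universal constant $C$ with the following property. Fix a graph and reference matrices. With probability at least $1-\delta$, for all weights and all $\eta\in(0,\infty)^{\mathcal T}$,*

$$L_{0\text{-}1}(F)\le2P_n[\Theta_\eta(F,x,y)>1]+\frac Cn\left(\log(d)\log(dqn)\sum_{l\in\mathcal T}\frac{a_l^2}{\eta_l^2}+\sum_{l\in\mathcal T}\log\big(dn(1+|\log\eta_l|)\big)+\log\frac1\delta\right).$$

Each example may use its own certificate, and training errors are allowed. Optimizing over $\eta$ gives a closed form.

**Corollary 6.4.** *On the event of Theorem 6.3, suppose that the numbers $\kappa_l>0$ satisfy $\Theta_\eta(F,x,y)\le(\sum_l\eta_l^2\kappa_l^2)^{1/2}$ for all $\eta$ and all training examples. Then*

$$L_{0\text{-}1}(F)\le\tilde O\left(\frac{(\sum_la_l\kappa_l)^2+|\mathcal T|+\log(1/\delta)}n\right).$$

*If the same values $(\tau,t,\gamma,\beta,\rho)$ at all nodes form a certificate for every training example, one may take*

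$$\kappa_l=\tau\,(2+t/\gamma+t/\rho+|\mathcal K|\beta\tau t).$$

Theorem 1.1 is the case of a chain with $\rho=\infty$. The corollary also covers residual and gated networks. It covers relu networks, with $\beta=0$ and $\rho$ the smallest absolute preactivation. A recurrent network is covered by counting each use of a matrix as a separate node. The proofs for this section are in Appendix B.

## 7 Application to Neural Networks

For a feedforward network, take $q=2r$ and $u_m=v_{m-1}$. Node $2i-1$ applies $W^{(i)}$, and node $2i<q$ applies $\phi$. We assume that $\phi'$ is $\beta$-Lipschitz and use certificates with $(\beta_k,\rho_k)=(\beta,\infty)$.

**Theorem 7.1.** *With probability at least $1-\delta$, the following hold for all networks with positive training margin.*

*(a) Take any certificate valid on the whole training set, and positive weights $(\omega_k)_{k\in\mathcal K}$ with sum at most one. Define*

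$$\kappa_l^2=c_l^2+t_l^2\left(\frac{\tau_{ql}^2}{\gamma^2}+\sum_{m\in\mathcal T,\,m>l}\frac{\tau_{ml}^2}{t_m^2}+\beta^2\sum_{k\in\mathcal K,\,k>l}\frac{c_k^2\tau_{kl}^2}{\omega_k}\right).$$

*Then*

$$L_{0\text{-}1}(F)\le\tilde O\left(\frac{(\sum_la_l\kappa_l)^2+r+\log(1/\delta)}n\right).$$

*(b) Take a separate certificate for each training example, and define from it*

$$\lambda_l(x,y)=c_l+t_l\left(\frac{\tau_{ql}}{\gamma}+\sum_{m\in\mathcal T,\,m>l}\frac{\tau_{ml}}{t_m}+\beta\sum_{k\in\mathcal K,\,k>l}c_k\tau_{kl}\right).$$

*For $p\in[1,\infty]$, put $Z=\sum_l(a_l\|\lambda_l\|_{L_p(P_n)})^{2/3}$. Then, with exponent $1$ when $p=\infty$,*

$$L_{0\text{-}1}(F)\le\tilde O\left(\Big(\frac{Z^3}n\Big)^{p/(p+2)}+\frac{r+\log(1/\delta)}n\right).$$

The proof is in Appendix C. Part (a) gives the optimal dependence on depth. Part (b) allows a term-by-term comparison with earlier bounds.

**Comparison with earlier bounds.** In the notation of the main theorem of Wei and Ma (2019), the values $\tau_{mj}=\sigma_{m-1\leftarrow j+1}$ and $t_{2i-1}=t^{(i-1)}$, with their margin $\gamma$, form a certificate. For this choice, $c_{2i-1}$ is at most one summand of their $\kappa^{\mathrm{jacobian},(i)}$. Each $\beta c_k\tau_{k,2i-1}$ is one of the summands with $j''=k$ in the triple sum defining their $\kappa^{\mathrm{hidden},(i)}$. The other terms in the parentheses appear there unchanged. Hence

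$$\lambda_{2i-1}\le t^{(i-1)}\kappa^{\mathrm{hidden},(i)}+\kappa^{\mathrm{jacobian},(i)} .$$

Their theorem has two reference matrices per layer, at $(2,1)$ distance at most $a^{(i)}$ and $(1,1)$ distance at most $b^{(i)}$. A union bound over the $2^r$ choices costs $O(r/n)$ and lets us assume $a_{2i-1}\le\min\{a^{(i)},b^{(i)}\}$. Thus

$$Z\le\sum_i\big(\kappa^{\mathrm{hidden},(i)}a^{(i)}t^{(i-1)}\big)^{2/3}+\big(\kappa^{\mathrm{jacobian},(i)}b^{(i)}\big)^{2/3}.$$

So part (b) with $p=\infty$ is at most the square of their bound, up to logarithms.

The same comparison at each example gives $\lambda_{2i-1}\le\kappa^{\mathrm{NN}}_{(i)}$ in Theorem 3.1 of Wei and Ma (2020). Since $\|M^\top\|_{2,1}\le\min\{\sqrt d\|M\|_F,\|M\|_{1,1}\}$, part (b) also implies that theorem up to logarithms.

## 8 Lower Bounds

Theorem 1.1 contains a first-order term $\tau t/\gamma$ and a curvature term $r\beta\tau^2t$. Both are necessary, as is the plain sum $a$.

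**Theorem 8.1.** *Let $r\ge4$, $a\ge1$, $1\le\tau\le2^{r/4}$ and $0<\gamma\le1/\beta\le t$. There are a $1$-Lipschitz activation with $\beta$-Lipschitz derivative and $r$ reference matrices, of dimensions polynomial in $a,r,\tau,t/\gamma$, with the following property. For every $n$ there is a distribution for which, with probability at least $3/4$, some network $F$ satisfies:*

1. *$\sum_la_l\le a$;*
2. *on the training set, the margin is at least $\gamma$, the inputs and hidden layers have norm $O(t)$, and the interlayer Jacobians have operator norm $O(\tau)$;*
3. *$L_{0\text{-}1}(F)=\Omega\big(\min\{1,\ a^2\tau^2(1+t/\gamma+r\beta\tau t)^2/n\}\big)$.*

*If $a\le r$, the Jacobians with respect to the input also have operator norm $O(\tau)$ on the training set. All implied constants are universal.*

For $a\le r$, the lower bound thus holds under all the Jacobian constraints of Wei and Ma (2019). Taking $a=r$ and the other parameters constant shows that the sample complexity $r^4$ is optimal.

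The Euclidean norm on columns cannot be weakened to another $\ell_p$ norm.

**Theorem 8.2.** *Fix $p\in(2,\infty]$ and an integer $N\ge2$. There are an activation with $\beta=1$ and $O(\log N)$ reference matrices, of dimensions polynomial in $N$, with the following property. For every $n\le N^{2-4/p}$ there is a distribution for which, with probability at least $3/4$, some network with $\sum_la_l\le1$ has test error $\Omega(1)$. On the training set, this network has margin at least $1$, inputs and hidden layers of norm $O(1)$, and Jacobian columns of $\ell_p$ norm $O(1)$.*

Both proofs, given in Appendix D, use the map $s\mapsto(1+2\nu m)s-\nu s|s|$. It multiplies the points $\pm m$ by $1+\nu m$, yet its derivative at both points is exactly one. Composing such maps enlarges a small margin without enlarging the Jacobians on the data.

Finally, the Frobenius norm cannot replace the $(2,1)$ norm in Theorem 1.1. Take $\phi(z)=z$, $A^{(1)}=0$, $W^{(2)}=A^{(2)}=(\mathbf 1,-\mathbf 1)^\top$, and $W^{(1)}=\mathbf 1y^\top/d$ for $y\in\{\pm1\}^d$. These networks shatter $e_1,\dots,e_d$ with margin $2$, although $\|W^{(1)}\|_F=1$, $t=1$ and $\tau=\sqrt2$.

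## 9 Conclusion

Hidden layer norms and single-neuron sensitivities on the training set, together with the $(2,1)$ norms of the weights, control generalization for smooth computational graphs of any shape. For feedforward networks, the resulting bound is optimal up to logarithms in the range of Theorem 8.1. The lower bound uses a particular activation and nonzero reference matrices, so better bounds may hold for other specific choices. It also remains to find a version of Theorem 6.3 that charges a shared matrix only once.

## A Missing Proofs for Section 5

**Proof of Theorem 5.2.** Let $w_{li}$ be row $i$ of $W_l-A_l$. Under $Q$, draw the pairs $(U_{ls},g_{ls})$ independently, with

$$\Pr[U_{ls}=i]=\frac{\|w_{li}\|}{a_l},\qquad g_{ls}\mid\{U_{ls}=i\}\sim\mathcal N\Big(\frac{a_l}{b_l}\frac{w_{li}}{\|w_{li}\|},\,I\Big).$$

If $a_l=0$, use the prior at node $l$. In both cases $\mathbb E[b_le_{U_{ls}}g_{ls}^\top]=W_l-A_l$. Each index contributes at most $\log d$ to the divergence. Each Gaussian contributes at most $1/2$, because its mean has norm at most one.

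Fix $x$, a node $m$, and one of the sequences $(\xi_l)$ in Definition 5.1. There are at most $dq^2$ choices of node and sequence. The vector on the left of (3) is the sum of

$$X_{ls}=\frac1{N_l}J_{ml}\big(b_le_{U_{ls}}g_{ls}^\top-(W_l-A_l)\big)\xi_l .$$

Reveal the pairs in lexicographic order of $(l,s)$. The matrix $J_{ml}$ is deterministic, and $\xi_l$ depends only on nodes before $l$. Hence $X_{ls}$ has conditional mean zero.

We have $\|(W_l-A_l)\xi_l\|_1\le b_l\|\xi_l\|$. Also, $|g_{ls}^\top\xi_l|\le\|\xi_l\|(1+|G_{ls}|)$ for a variable $G_{ls}$ that is standard normal given the past. Therefore

$$\|X_{ls}\|\le\frac{b_l}{N_l}\|J_{ml}\|_{1\to2}\|\xi_l\|\,(2+|G_{ls}|).$$

There are at most $n$ increments. By Lemma E.1, except with probability $2ne^{-\Lambda}$,

$$\Big\|\sum_{l,s}X_{ls}\Big\|^2\le1600\Lambda\sum_l\frac{b_l^2}{N_l}\|J_{ml}\|_{1\to2}^2\|\xi_l\|^2 .$$

This is (3). A union bound gives total failure probability at most $2dq^2ne^{-\Lambda}=1/n$. ∎

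## B Missing Proofs for Section 6

**Claim B.1.** *Put $R_k=\hat v_k-v_k-D_k(\hat u_k-u_k)$. Then*

$$\hat u_m-u_m=\sum_{1\le k<m}J_{mk}R_k,\qquad\hat J_{mj}-J_{mj}=\sum_{j<k<m}J_{mk}(\hat D_k-D_k)\hat J_{kj}.$$

*At a trainable node, $R_l=(\hat W_l-W_l)\hat u_l$ and $\hat D_l-D_l=\hat W_l-W_l$.*

*Proof.* Use block vectors and matrices indexed by $1,\dots,q$, with $f_q=0$. The matrix $S$ is strictly block lower triangular and $D$ is block diagonal. So (2) gives $J=(I-SD)^{-1}S$. Since $\hat u-u=S(\hat v-v)$ and $\hat J=S+S\hat D\hat J$,

$$(I-SD)(\hat u-u)=SR,\qquad(I-SD)\hat J=S+S(\hat D-D)\hat J .$$

Multiplying by $(I-SD)^{-1}$ proves both identities. The last statement follows from $f_l(u)=W_lu$. ∎

**Proof of Theorem 6.2.** Take a certificate of score $\theta\le1/32$ for one of the two networks. By the definition of $c_k$,

$$\tau_{mk}\tau_{kj}\le c_k\tau_{mj}\quad(j<k<m),\qquad\text{and hence}\qquad\tau_{mk}\epsilon_k\le c_k\epsilon_m\quad(k<m).\tag{6}$$

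We prove by induction on $m$ that

$$\|J_{mj}\|_{1\to2},\ \|\hat J_{mj}\|_{1\to2}\le2\tau_{mj}\quad(j<m),\qquad\|\hat u_m-u_m\|\le8\epsilon_m .\tag{7}$$

This holds for $m=1$, since $\hat u_1=u_1$. Assume it for all nodes before $m$.

For a trainable node $l<m$, we have $\|\hat u_l-u_l\|\le8\theta t_l\le t_l/4$. One of the two vectors has norm at most $t_l$, so both have norm at most $2t_l$.

For a fixed node $k<m$, we have $\|\hat u_k-u_k\|\le\rho_k/4$. The segment from $u_k$ to $\hat u_k$ therefore lies in the certified ball, whichever endpoint is its center. Smoothness and integration along the segment give

$$\|(\hat D_k-D_k)\xi\|_1\le8\beta_k\epsilon_k\|\xi\|,\qquad\|R_k\|_1\le32\beta_k\epsilon_k^2 .\tag{8}$$

We prove the Jacobian bounds in (7) by downward induction on $j$, starting from $j=m-1$. The second identity of Claim B.1 involves only $J_{mk}$ with $k>j$ and $\hat J_{kj}$ with $k<m$, and these are already bounded. Apply that identity to each basis vector. Using (3) for the trainable nodes and (8) for the fixed nodes, we get

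$$\|\hat J_{mj}-J_{mj}\|_{1\to2}\le4\Big(\sum_{l\in\mathcal T,\,j<l<m}\eta_l^2\tau_{ml}^2\tau_{lj}^2\Big)^{1/2}+32\sum_{k\in\mathcal K,\,j<k<m}\beta_k\epsilon_k\tau_{mk}\tau_{kj}.$$

By (5) and (6), this is at most $32\theta\tau_{mj}\le\tau_{mj}$. One of the two Jacobians has column norm at most $\tau_{mj}$, so both have column norm at most $2\tau_{mj}$.

Now the first identity of Claim B.1, together with (3), (8) and (6), gives

$$\|\hat u_m-u_m\|\le4\epsilon_m+64\sum_{k\in\mathcal K,\,k<m}\beta_k\tau_{mk}\epsilon_k^2\le(4+64\theta)\epsilon_m\le8\epsilon_m .$$

This completes the induction.

The two margins differ by at most $2\|\hat u_q-u_q\|\le16\theta\gamma\le\gamma/2$. Thus $(2\tau_{mj},2t_l,\gamma/2,\beta_k,\rho_k/2)$ is a certificate for both networks. This change multiplies each $\epsilon_m$ by $4$ and each $c_k$ by $2$, so the new score is at most $8\theta$. Taking the infimum over the original certificate finishes the proof. ∎

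**Proof of Theorem 6.3.** We use the following PAC-Bayes inequality (Catoni, 2007; McAllester, 2013, Theorem 2 with $\lambda=1$). For a fixed prior $\Pi$ and a fixed loss $\ell$ with values in $[0,1]$, with probability at least $1-\delta'$, every $Q$ satisfies

$$\mathbb E_Q\mathbb E_P\,\ell\le2\,\mathbb E_Q\mathbb E_{P_n}\ell+\frac{2\big(\mathrm{KL}(Q\|\Pi)+\log(1/\delta')\big)}n.\tag{9}$$

Consider all choices of $\eta'_l=2^{z_l}$ with $z_l\in\mathbb Z$, and of positive integers $N_l$ with sum at most $n$. For each choice, apply (9) to the prior and networks of Section 5.2, with

$$\ell(\hat F,x,y)=\mathbb 1[\Theta_{\eta'}(\hat F,x,y)\ge1/32],\qquad\delta'=\delta\prod_{l\in\mathcal T}\frac1{3n(1+|z_l|)^2}.$$

Since $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<3$, these inequalities all hold with probability at least $1-\delta$.

Given $F$ and $\eta$, choose powers of two $\eta'_l\in(\eta_l/1024,\eta_l/512]$, and set

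$$N_l=1+\big\lfloor1600\Lambda a_l^2/(\eta'_l)^2\big\rfloor .$$

If $\sum_lN_l>n$, the claimed bound exceeds one for large enough $C$. Otherwise Theorem 5.2 applies with $\eta'$, because $a_l\le b_l$. Let $Q$ be the resulting distribution.

Whenever $\hat F$ is an $\eta'$-perturbation of $F$ at $x$, we claim that

$$\mathbb 1[F\text{ has nonpositive margin at }(x,y)]\le\ell(\hat F,x,y)\le\mathbb 1[\Theta_\eta(F,x,y)>1].$$

For the first inequality, if $\ell=0$ then Theorem 6.2 gives $F$ a certificate, so its margin is positive. For the second, $\Theta_\eta(F,x,y)\le1$ implies $\Theta_{\eta'}(F,x,y)\le1/512$. Theorem 6.2 then gives $\Theta_{\eta'}(\hat F,x,y)\le1/64$.

At each $x$, the perturbation property fails with probability at most $1/n$ under $Q$. Hence

$$L_{0\text{-}1}(F)\le\mathbb E_Q\mathbb E_P\,\ell+\frac1n,\qquad\mathbb E_Q\mathbb E_{P_n}\ell\le P_n[\Theta_\eta(F,x,y)>1]+\frac1n .$$

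Combine these with (9), and substitute the divergence bound and the values of $N_l$ and $\delta'$. ∎

**Proof of Corollary 6.4.** Put $\Gamma=\sum_la_l\kappa_l$ and, reading $0/0$ as $0$, choose

$$\eta_l^2=\frac1{2\kappa_l^2}\Big(\frac{a_l\kappa_l}\Gamma+\frac1{|\mathcal T|}\Big).$$

Then $\Theta_\eta\le1$ on the training set, $\sum_la_l^2/\eta_l^2\le2\Gamma^2$, and $|\log\eta_l|\le|\log\kappa_l|+\log(2q)$. Theorem 6.3 gives the bound. For a certificate with the same values at all nodes, substitute $c_k\le\tau$ and $\epsilon_m\le\tau t\|\eta\|$ into (5). ∎

## C Missing Proofs for Section 7

**Proof of Theorem 7.1.** (a) The square of the first term of (5) is at most $\epsilon_q^2/\gamma^2+\sum_{m\in\mathcal T}\epsilon_m^2/t_m^2$. By Cauchy–Schwarz, the square of the third is at most $\beta^2\sum_{k\in\mathcal K}c_k^2\epsilon_k^2/\omega_k$. Expanding each $\epsilon_m^2$ shows that the squares of the three terms sum to at most $\sum_l\eta_l^2\kappa_l^2$. Apply Corollary 6.4 with $\sqrt3\,\kappa_l$.

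(b) Bounding Euclidean norms and maxima in (5) by sums gives $\Theta_\eta\le\sum_l\eta_l\lambda_l$. Write $\bar\lambda_l=\|\lambda_l\|_{L_p(P_n)}$. For $\zeta>0$, again reading $0/0$ as $0$, choose

$$\eta_l=\frac\zeta{2\bar\lambda_l}\Big(\frac{(a_l\bar\lambda_l)^{2/3}}Z+\frac1r\Big).$$

Then $\|\Theta_\eta\|_{L_p(P_n)}\le\zeta$ and $\sum_la_l^2/\eta_l^2\le4Z^3/\zeta^2$. For $p=\infty$, apply Theorem 6.3 with $\zeta=1$. For finite $p$, Markov's inequality gives $P_n[\Theta_\eta>1]\le\zeta^p$. Take $\zeta^{p+2}=Z^3/n+n^{-3}$, so that

$$\frac{Z^3}{n\zeta^2}\le\zeta^p\le\Big(\frac{Z^3}n\Big)^{p/(p+2)}+\frac1n,$$

and apply Theorem 6.3. ∎

## D Missing Proofs for Section 8

We prove Theorems 8.1 and 8.2 with one construction. Replacing $\phi(z)$ by $\phi(\beta z)/\beta$ and $x$ by $x/\beta$ divides all layer values by $\beta$ and leaves the Jacobians unchanged. We may therefore assume $\beta=1$ and $\gamma\le1\le t$.

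Define $\phi(0)=0$ and $\phi'(z)=\max\{0,\min\{z,1,4-z\}\}$. Thus $\phi(z)$ equals $0$ for $z\le0$, equals $z^2/2$ on $[0,1]$, equals $z-1/2$ on $[1,3]$, and equals $3$ for $z\ge4$.

**Parameters.** The construction has auxiliary parameters $N,b,\nu,k$.

- For Theorem 8.1, let $N=1$ and $b=\nu=\tau$. Let $k=\lfloor r/4\rfloor$ if $a\le r$, and $k=1$ otherwise.
- For Theorem 8.2, use the given $N$. Let $a=t=\tau=\gamma=b=k=1$, $\nu=N^{1-2/p}$ and $r=\lceil4\log_2N\rceil$.

In both cases $1\le\nu\le2^{r/4}$ and $1\le k\le r/4$. Put

$$m_*=\min\Big\{\frac\gamma2,\frac8{\nu r}\Big\},\qquad M=\Big\lfloor\Big(\frac{3at\tau}{m_*}\Big)^2\Big\rfloor\ge36,\qquad B=\lceil t^2\rceil .$$

**Inputs.** An input has a coordinate numbered $0$ and $M$ blocks of $B$ coordinates. The point $x_j$ equals $3$ on coordinate $0$ and on block $j$, and is zero elsewhere. So $\|x_j\|=O(t)$. For $y\in\{\pm1\}^M$, let $w_y$ be the unit vector that equals $y_j/\sqrt{MB}$ on block $j$ and zero on coordinate $0$. Then $w_y^\top x_j=3y_j\sqrt{B/M}$.

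**Network.** Each hidden layer has the form $(\chi,h^0,h^+,h^-)$. Here $\chi$ has the dimension of the input, $h^0$ is a scalar, and $h^\pm\in\mathbb R^N$. At the input layer, $\chi=x$. Put $s_1=(a/k)w_y^\top x$. From hidden layer $i\in\{1,\dots,r-1\}$, form the linear functional

$$s_{i+1}=\alpha_i\Big(h^0-\frac{\chi_0}2\Big)-2b\,\mathbf 1^\top(h^+-h^-)+\mathbb 1[i<k]\,\frac akw_y^\top\chi .$$

With $\chi$ taken from layer $i-1$, the preactivation of hidden layer $i$ is

$$\Big(\tfrac43\chi,\ \ \tfrac23\chi_0+s_i,\ \ \mu_is_i\mathbf 1,\ \ -\mu_is_i\mathbf 1\Big),\qquad\mu_i=\sqrt{\nu_i/(bN)} .$$

The output is $(s_r,-s_r)$. We choose $\alpha_i$ and $\nu_i\in[0,\nu]$ below; in particular, $\mu_i\le1$.

On the input $x_j$, every hidden layer has $\chi=x_j$. As long as $|s_i|\le1$, we also have $h^0=3/2+s_i$ and $h^+-h^-=\frac12\mu_i^2s_i|s_i|\mathbf 1$. Therefore

$$s_{i+1}=\alpha_is_i-\nu_is_i|s_i|+\mathbb 1[i<k]\,\frac akw_y^\top x_j .$$

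Our choices will give $s_i=y_jm_i$, where $m_i\in(0,1]$ does not depend on $j$ or $y$.

1. For $i<k$, take $\alpha_i=1$ and $\nu_i=0$. Then $m_i$ increases to $m_k=3a\sqrt{B/M}$. By the choice of $M$ and $B$, we have $m_*/\tau\le m_k\le2m_*/\tau\le1$.
2. For $i=k$, take $\alpha_k=m_*/m_k\le\tau$ and $\nu_k=0$. Then $m_{k+1}=m_*$.
3. For $k<i<r$, take $\nu_i=\min\{\nu,1/m_i\}$ if $m_i<1/2$, and $\nu_i=0$ otherwise. Take $\alpha_i=1+2\nu_im_i\le3$. Then $m_{i+1}=m_i(1+\nu_im_i)\le1$.

Only the first $k$ matrices depend on $y$, each through a term $(a/k)w_y$ in a single row. Deleting these terms defines the reference matrices, and then $\sum_la_l=a$. The hidden layers have norm $O(t)$, because $\|(h^+,h^-)\|_1=\nu_im_i^2/(2b)\le1$.

**Margin.** If $m_*=\gamma/2$, then $2m_r\ge\gamma$, since $m_i$ is nondecreasing in the third phase. Otherwise $1/m_*=\nu r/8$. Consider the steps of that phase with $m_i<1/2$.

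- If $\nu m_i\le1$, then $1/m_i-1/m_{i+1}=\nu/(1+\nu m_i)\ge\nu/2$. There are fewer than $r/4$ such steps.
- If $\nu m_i>1$, then $m_{i+1}=2m_i$. There are at most $\log_2\nu\le r/4$ such steps.

The phase has $r-1-k\ge r/2$ steps, so $m_r\ge1/2$. In both cases, the networks shatter $x_1,\dots,x_M$ with margin at least $\gamma$.

**Jacobians.** Write $W^{(i+1)}=C_{i+1}+z_{i+1}\ell_i^\top$ for $0\le i<r$. Here $\ell_i$ is the functional defining $s_{i+1}$, while $z_i=(0,1,\mu_i\mathbf 1,-\mu_i\mathbf 1)$ for $i<r$ and $z_r=(1,-1)$. The matrix $C_i$ reads only $\chi$. Its operator norm and the $\ell_1$ norms of its columns are at most $2$.

Let $\Phi_i$ be the diagonal matrix of activation derivatives in hidden layer $i$, evaluated at one of the $M$ inputs. Its entries lie in $[0,1]$. They vanish on the block $\chi$, because $\phi'(0)=\phi'(4)=0$. Hence $C_{i+1}\Phi_i=0$. Moreover,

$$g_i:=\ell_i^\top\Phi_iz_i=\alpha_i-2\nu_im_i$$

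equals $1$ for $i\ne k$, and $0<g_k\le\tau$. For $0\le i<j<r$, it follows that

$$W^{(j+1)}\Phi_j\cdots\Phi_{i+1}W^{(i+1)}=(g_j\cdots g_{i+2})\,z_{j+1}\big(\ell_{i+1}^\top\Phi_{i+1}C_{i+1}+g_{i+1}\ell_i^\top\big).\tag{10}$$

Every Jacobian is an identity matrix, a single weight matrix or a product (10), possibly multiplied on either side by some $\Phi_i$.

For Theorem 8.1, we have $\|z_i\|\le2$. If $i\ge k$, then $\|\ell_i\|=O(\tau)$ and $g_j\cdots g_{i+1}=1$. If $i<k$ and $a\le r$, then $a/k\le8$, so $\|\ell_i\|=O(1)$, while $g_j\cdots g_{i+1}\le\tau$. So for $a\le r$, all Jacobians have operator norm $O(\tau)$. For $a>r$ we have $k=1$, and the only functional not covered is $\ell_0$. It occurs only in Jacobians with respect to the input.

For Theorem 8.2, we have $\mu_i\le N^{-1/p}$, so $\|z_i\|_p\le3$. Also $\|\ell_i\|_\infty=O(1)$ and $g_i\le1$. The columns of $z\ell^\top$ have $\ell_p$ norm at most $\|z\|_p\|\ell\|_\infty$. So all Jacobian columns have $\ell_p$ norm $O(1)$.

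**Test error.** Give each of $x_2,\dots,x_M$ probability $\pi=\min\{1/M,1/(8n)\}$, put the remaining mass on $x_1$, and give every point the first label. The expected number of points among $x_2,\dots,x_M$ that appear in the sample is at most $(M-1)/8$. By Markov's inequality, with probability at least $3/4$, at least half of them are absent. Set $y_j=-1$ on those absent points and $y_j=1$ elsewhere. The resulting network meets all the training conditions and has test error at least

$$(M-1)\pi/2=\Omega(\min\{1,M/n\}).$$

For Theorem 8.1, $M=\Omega(a^2\tau^2(1+t/\gamma+r\tau t)^2)$. For Theorem 8.2, $M\ge\nu^2=N^{2-4/p}$. All dimensions are at most $MB+2N+2$. This proves both theorems. ∎

## E Toolbox

**Lemma E.1** (Scale-free martingale bound). *Let $X_1,\dots,X_T$ be Euclidean random vectors adapted to a filtration $(\mathcal F_s)$, each with conditional mean zero. Suppose $\|X_s\|\le w_s(2+|G_s|)$, where $w_s\ge0$ is finite and $\mathcal F_{s-1}$-measurable, and $G_s$ is standard normal given $\mathcal F_{s-1}$. Put $V_s=\sum_{i\le s}w_i^2$. For every $\Lambda>0$, with probability at least $1-2Te^{-\Lambda}$,*

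$$\Big\|\sum_{s\le T}X_s\Big\|\le40\sqrt{\Lambda V_T}.$$

*Proof.* First suppose $V_T\le v$ for a constant $v>0$. For this case we follow Pinelis (1994). The Hessian of $z\mapsto\cosh\|z\|$ has eigenvalues $\cosh\|z\|$ and $\sinh\|z\|/\|z\|$, both at most $\cosh\|z\|$. Also, $\cosh\|z+\theta X\|\le e^{\theta\|X\|}\cosh\|z\|$ for $\theta\ge0$. For a vector $X$ of mean zero, Taylor's formula therefore gives

$$\mathbb E\cosh\|z+X\|\le\cosh\|z\|\;\mathbb E\big[e^{\|X\|}-\|X\|\big].$$

Let $Y=2+|G|$ with $G$ standard normal. For $0\le\mu\le1$, we have $\mathbb E[e^{\mu Y}-\mu Y]\le1+\mu^2\mathbb Ee^Y\le1+25\mu^2$. For $\mu\ge1$, the same expectation is at most $2e^{2\mu+\mu^2/2}$. In both cases it is at most $e^{25\mu^2}$.

Since $e^x-x$ increases on $[0,\infty)$, the process $\cosh(\lambda\|\sum_{i\le s}X_i\|)\,e^{-25\lambda^2V_s}$ is a supermartingale for every $\lambda>0$. Markov's inequality with $\lambda=\sqrt{\Lambda/v}/5$ yields

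$$\Pr\Big[\Big\|\sum_sX_s\Big\|>10\sqrt{\Lambda v}\Big]\le2e^{-\Lambda}.\tag{11}$$

In general, define

$$H_s=\sum_{i\ge s}X_i\,\mathbb 1[V_i\le4V_s].$$

Given $\mathcal F_{s-1}$, the number $V_s$ is fixed, the indicators are predictable, and the retained $w_i^2$ sum to at most $4V_s$. If $V_s=0$, then $H_s=0$. Otherwise (11) applies conditionally with $v=4V_s$. So with probability at least $1-2Te^{-\Lambda}$, we have $\|H_s\|\le20\sqrt{\Lambda V_s}$ for every $s$.

If $V_T=0$, all increments vanish. Otherwise let $s_1$ be the first index with $V_{s_1}>0$. Let $s_{j+1}$ be the first index with $V_{s_{j+1}}>4V_{s_j}$, for as long as one exists. Then $\sum_sX_s=\sum_jH_{s_j}$ and $\sum_j\sqrt{V_{s_j}}\le2\sqrt{V_T}$. The triangle inequality completes the proof. ∎
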